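# Reinforced Signaling Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

*Signaling networks* are games in which several agents must carry information from Nature to an action, using signals that have no meaning in advance. Argiento, Pemantle, Skyrms, and Volkov (2009) proved that, in the binary game, one sender and one receiver who learn by urn reinforcement almost surely attain perfect communication. They left open whether this holds in three networks: a chain with an intermediary, two senders with one receiver, and one sender with two receivers. We prove that it holds in all three, for chains of every length and for all positive initial weights. The proofs treat each urn as an asynchronous *coagent* whose environment is the rest of the network.

## 1. Introduction

*Signaling games* (Lewis, 1969) are a basic model of how meaning arises. A sender observes a state and sends a signal, a receiver observes the signal and acts, and both are rewarded if the act matches the state. Under *Roth–Erev reinforcement* (Roth & Erev, 1995), each agent keeps one urn for each possible observation and chooses by drawing a ball from it. After a reward, the agent adds a ball of the color drawn. In this paper we ask whether this rule is enough for a network of agents to create a common language.

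Argiento et al. (2009) proved that it is enough for two agents, two equiprobable states, and two signals. Their closing discussion describes three networks for which simulations suggest the same outcome, but for which no rigorous analysis was available. In the first, the signal passes through an intermediary. In the second, two senders each observe half of the state. In the third, one sender must coordinate two receivers. Skyrms (2009, 2010) uses such networks as elementary models of translation, information processing, and teamwork. To our knowledge, all three cases have remained open.

Two obstacles stand in the way. First, the uninformative equilibria form continua and can be degenerate. In a chain of three or more agents, both the gradient and the Hessian of the success probability vanish at the uniform strategy. Second, a signal may fall out of use, or a state may stop being rewarded. Different urns then learn at very different rates, and the mean-field differential equation becomes singular.

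We approach the problem through *coagent networks* (Kostas et al., 2020). A coagent regards the rest of its network as part of the environment and updates only when it executes. Its expected update is nevertheless its own component of the global policy gradient. We apply this view to individual urns, each of which executes only when its observation occurs. This gives a formula for each urn that remains valid however rarely the urn is used. Moreover, an urn's environment does not depend on that urn's own weights. This fact yields an explicit bound on the probability of every weight vector, with which we exclude degenerate limits by counting.

This paper contributes: **1)** a pathwise policy gradient formula and a bound on point probabilities, both valid for general networks of urns, **2)** a proof that chains of every length learn to signal, **3)** a proof that two senders and one receiver learn to signal, and **4)** the same result for one sender and two receivers.

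## 2. Related Work

The closest result is the two-agent theorem of Argiento et al. (2009). Hu et al. (2011) allow any numbers of states and signals. They prove that the expected payoff converges and that the process approaches the set of equilibria. They also show that inefficient limits have positive probability with three states and three signals, so our conclusions cannot extend to arbitrary alphabets. Kious & Tarrès (2016) generalize that analysis to agents on a graph. Each reward in their model involves a single pair of vertices, so it does not cover the networks studied here.

Beggs (2005) and Hopkins & Posch (2005) study Roth–Erev learning with one urn per player, where every urn is drawn in every round. Pemantle (1990) and Benaïm (1999) show that stochastic approximations avoid linearly unstable sets. Our Lemma 3 is a result of that type, and we use it for one auxiliary game only.

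Coagent networks were introduced by Thomas & Barto (2011), building on Williams (1992). Kostas et al. (2020) prove the policy gradient theorem for asynchronous coagents. Their convergence guarantee assumes a common deterministic step size and concludes that the gradient vanishes. Urns have random, unequal step sizes, and we require global optimality.

Several of our tools have classical ancestors. The logarithmic martingale in Property 1 is standard for reinforced processes (see, e.g., Tarrès, 2004). Property 2 is an equivalence criterion in the spirit of Kakutani (1948). Property 3 is a stochastic counterpart of volume preservation in replicator dynamics (Eshel & Akin, 1983). Property 4 combines the free energy of Neal & Hinton (1998) with the inequality of Kurdyka (1998), following the usual finite-length method for perturbed gradient systems (Chill & Jendoubi, 2003; Tadić, 2015).

## 3. Background

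An *urn network* has a finite set $\mathcal U$ of urns. Each urn $u$ has its own finite set $\mathcal E_u$ of *colors*, and $\mathcal E$ is the disjoint union of these sets. The network's state is a *weight vector* $V\in(0,\infty)^{\mathcal E}$. Urn $u$ has total weight $N_u:=\sum_{e\in\mathcal E_u}V_e$ and yields color $e\in\mathcal E_u$ with probability $\pi_e:=V_e/N_u$.

In each round, Nature moves according to a fixed distribution. Some urns are then drawn, each at most once, with earlier outcomes determining which urn comes next. If the round succeeds, the weight of every drawn color increases by one. Otherwise nothing changes.

A *play* is the complete outcome of a successful round, and $\Gamma$ is the finite set of plays. For $\gamma\in\Gamma$, let $p_\gamma>0$ be the probability of Nature's move. We write $e\in\gamma$ if $e$ is drawn in $\gamma$, and $\mathbf 1_\gamma$ for the indicator vector of these colors. We assume that every color occurs in some play. The success probability and the distribution of the next play are

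$$
J:=\sum_{\gamma\in\Gamma}p_\gamma\prod_{e\in\gamma}\pi_e,
\qquad
\nu_V(\gamma):=\frac{p_\gamma}{J}\prod_{e\in\gamma}\pi_e .
\tag{1}
$$

Failures change nothing and $J>0$, so there are almost surely infinitely many successes. We therefore measure time in successes: $\gamma_{n+1}\sim\nu_{V_n}$ and $V_{n+1}=V_n+\mathbf 1_{\gamma_{n+1}}$. A time subscript denotes evaluation at that time. We write $\mathbf P_V$ for the law of the sequence of plays started from $V$.

We study the following networks. In each, an agent has one urn per observation and one color per available choice.

- **Chain.** There are $k\ge2$ agents. Nature draws a uniform bit $x_0$. Agent $i$ sees $x_{i-1}$ and outputs a bit $x_i$. The round succeeds if $x_k=x_0$.
- **Two senders.** Nature draws $x=(x_1,x_2)$ uniformly from $\{0,1\}^2$. Sender $i$ sees $x_i$ and sends a bit $m_i$. The receiver sees $m=(m_1,m_2)$ and must output $x$.
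- **Two receivers.** Nature draws $x$ in the same way. The sender sees $x$ and chooses an ordered pair of bits $m=(m_1,m_2)$. Receiver $i$ sees $m_i$ and must output $x_i$. The round succeeds if both receivers are correct.

We also need an auxiliary network, the **side-information game**. It is the chain with $k=2$, except that Nature draws a second independent uniform bit $y$ that only agent 2 sees. Agent 2 thus has four urns, one for each pair $(y,x_1)$.

A *signaling system* is a deterministic $\pi$ with $J=1$. It produces one play for each move of Nature. Let $G$ be the event that the empirical distribution of the plays converges to the uniform distribution on the plays of some signaling system. A network *learns to signal* if $\mathbf P_V(G)=1$ for every $V$.

In our four networks, a signaling system uses every urn. On $G$, therefore, $\pi_n$ converges to a signaling system and $J_n\to1$. Conversely, convergence of $\pi_n$ to a signaling system implies $G$ almost surely, by the law of large numbers for martingales. Notice that $G$ is unaffected by adding or deleting finitely many plays.

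## 4. Urns as Coagents

This section gives four properties of general urn networks. We prove Property 3 here, and the others in Section A of the supplementary material. In arguments about a single sample path, constants may depend on the path.

### 4.1. The Local Gradient

Consider one urn, and regard Nature and all other urns as its environment. By (1), $J$ is a multilinear polynomial in the variables $\pi_e$. Let $g_e:=\partial\log J/\partial\pi_e$. The probability that color $e$ is reinforced in the next play is then $\pi_eg_e$. This is the urn form of the asynchronous coagent policy gradient theorem. Property 1 strengthens it to a statement about sample paths.

**Property 1.** *For $e\in\mathcal E_u$, define $\xi_{n,e}$ by*

$$
\log V_{n,e}=\log V_{0,e}+\sum_{t<n}\frac{g_{t,e}}{N_{t,u}}+\xi_{n,e}.
$$

*Then $\xi_{n,e}$ converges almost surely to a finite limit. For $a>0$, we have $\Pr(\sup_n\xi_{n,e}\ge a)\le \exp(-a)$. If $V_{0,e}\ge1$, we also have $\Pr(\sup_n|\xi_{n,e}|\ge a)\le 15/(a^2V_{0,e})$.*

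### 4.2. Changing the Initial Weights

For $K\ge1$, call $V$ and $V'$ *$K$-close* if all their entries are at least $1/K$ and $|\sqrt{V_e}-\sqrt{V'_e}|\le K$ for all $e$. Property 2 shows that close weight vectors have comparable futures. For $S\subseteq\Gamma$, let $\#_n(S)$ count the first $n$ plays that lie in $S$.

**Property 2.** *(i) Let $\mathbf P$ and $\mathbf P'$ be laws on $\Gamma^{\mathbb N}$ whose conditional distributions of the next play satisfy $\nu'_n(\gamma)\propto\nu_n(\gamma)\exp f_n(\gamma)$. Suppose that there are sets $S_1,\dots,S_r\subseteq\Gamma$ and constants $v_j\ge1$ and $K$ such that*

$$
|f_n(\gamma)|\le K\sum_{j:\,\gamma\in S_j}\frac{\sqrt{v_j}}{v_j+\#_n(S_j)} .
$$

*Then for each $\varepsilon>0$ there is $\delta=\delta(\varepsilon,K,r)>0$ such that any event with probability at least $\varepsilon$ under one law has probability at least $\delta$ under the other.*

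*(ii) If $V$ and $V'$ are $K$-close, the same conclusion holds for $\mathbf P_V$ and $\mathbf P_{V'}$, with $\delta$ depending only on $\varepsilon$, $K$, and the network.*

In particular, all the laws $\mathbf P_V$ have the same null sets. It suffices to prove that $G$ has probability one for a single starting point.

Unless we say otherwise, we use the *canonical start*: the clock begins at $n=|\Gamma|$, with each play recorded once. Let $C_n(\gamma)\ge1$ be the recorded number of occurrences of $\gamma$. Then

$$
V_n=\sum_\gamma C_n(\gamma)\mathbf 1_\gamma,\qquad \sum_\gamma C_n(\gamma)=n .
$$

We write $\mu_n:=C_n/n$.

### 4.3. The Weights Cannot Concentrate

Property 3 bounds the probability of every individual weight vector. Define

$$
q(V):=\prod_{u\in\mathcal U}\frac{N_u}{\prod_{e\in\mathcal E_u}V_e}.
$$

**Property 3.** *There is a constant $c$ such that $\Pr(V_n=V)\le c\,q(V)$ for all $n$ and $V$.*

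*Proof.* Let $Q:=Jq$. For a play $\gamma$ and a weight vector $W$,

$$
Q(W)\nu_W(\gamma)=p_\gamma\,q(W)\prod_{e\in\gamma}\pi_e(W).
$$

Suppose that $\gamma$ draws $e$ from urn $u$. Then $\pi_e$ cancels both $N_u$ and $W_e$ in $q(W)$, leaving only the weights of the other colors of $u$. The right side therefore does not depend on $W_e$ for any $e\in\gamma$. Hence, whenever $V-\mathbf 1_\gamma$ has positive entries,

$$
Q(V-\mathbf 1_\gamma)\,\nu_{V-\mathbf 1_\gamma}(\gamma)=Q(V)\,\nu_V(\gamma).
$$

Let $1/c$ be the value of $Q$ at the initial weights. The bound $\Pr(V_n=V)\le cQ(V)$ holds initially. If it holds at time $n$, then summing over the possible last plays gives

$$
\Pr(V_{n+1}=V)\le cQ(V)\sum_\gamma\nu_V(\gamma)= cQ(V).
$$

The property follows because $J\le1$. ∎

### 4.4. The Record of Plays Converges

For a distribution $\mu$ on $\Gamma$, let $\mu[e]$ be the probability that color $e$ is drawn, and $\mu[u]$ the probability that urn $u$ is drawn. With $\phi(a):=a\log a$ and $\phi(0):=0$, define the continuous function

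$$
F(\mu):=\sum_\gamma\mu(\gamma)\log p_\gamma+\sum_e\phi(\mu[e])-\sum_u\phi(\mu[u])-\sum_\gamma\phi(\mu(\gamma)).
$$

If $\mu$ has full support, we associate with it the weights $V_e=\mu[e]$ and the resulting $J$ and $\nu$. Then

$$
F(\mu)=\sum_\gamma\mu(\gamma)\log\frac{J\nu(\gamma)}{\mu(\gamma)}=\log J-\mathrm{KL}(\mu\,\|\,\nu).
\tag{2}
$$

**Property 4.** *Almost surely, $\mu_n$ converges to a limit $\mu^*$, and*

$$
\sum_{t<n}\frac{\log J_t}{t}=\big(F(\mu^*)+o(1)\big)\log n .
$$

This property does not say that the limit is efficient. Proving efficiency is the task of the next two sections.

## 5. Signaling Chains

We treat the chain and the side-information game together. Let $\mathcal U_i$ be the set of urns of agent $i$. For $u\in\mathcal U_i$, let $\theta_u$ be the probability that $u$ repeats its input bit $x_{i-1}$. Define

$$
\ell_u:=\log\frac{\theta_u}{1-\theta_u},\qquad
d_i:=\frac1{|\mathcal U_i|}\sum_{u\in\mathcal U_i}(2\theta_u-1),\qquad
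D_i:=\prod_{j\ne i}d_j .
$$

In the chain, $d_i$ is the determinant of agent $i$'s $2\times2$ transition matrix. Determinants multiply, so

$$
J=\tfrac12\Big(1+\prod_id_i\Big).
$$

Averaging over $y$ gives the same formula in the side-information game. Thus $\partial J/\partial\theta_u=D_i/|\mathcal U_i|$. Let $e$ be the color of $u$ that repeats the input, and let $e'$ be the other color. Property 1 gives

$$
\ell_{n,u}=\ell_{0,u}+\sum_{t<n}\frac{D_{t,i}}{|\mathcal U_i|\,J_tN_{t,u}}+\xi_{n,e}-\xi_{n,e'} .
\tag{3}
$$

### 5.1. Failure Requires an Interior Limit

Lemma 1 shows that the network has a fixed chance of learning whenever it is close to doing as well as random guessing.

**Lemma 1.** *There is $c>0$ with the following property. Suppose that $V$ and $W$ have entries at least $1$, that $\|V-W\|_\infty\le1$, and that $\prod_id_i(W)\ge0$. Then $\mathbf P_V(G)\ge c$.*

*Proof.* Choose signs $\sigma_i\in\{-1,1\}$ with $\prod_i\sigma_i=1$ and $\sigma_id_i(W)\ge0$. Call a color of $u\in\mathcal U_i$ *favored* if increasing its weight increases $\sigma_i\ell_u$. For a large constant $K$, set

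$$
a_e:=\begin{cases}K/\sqrt{W_e}&\text{if }W_e\ge K^2,\\ \log K&\text{otherwise.}\end{cases}
$$

Let $W'_e:=W_e\exp(a_e)$ if $e$ is favored, and $W'_e:=W_e\exp(-a_e)$ otherwise. Then $V$ and $W'$ are $(K^2+1)$-close.

Start the process from $W'$. Consider the event that $\inf_n\xi_{n,e}>-a_e$ for every favored color and $\sup_n\xi_{n,e}<a_e$ for every other color. By Property 1, the condition for $e$ fails with probability at most:

- $45/K^2$, if $W_e\ge K^2$;
- $15/(K\log^2K)$, if $W_e<K^2$ and $e$ is favored;
- $1/K$, otherwise.

We can therefore fix $K$, depending only on $|\mathcal E|$, so that the event has probability at least $1/2$.

On this event, (3) provides an $\varepsilon>0$ such that, for all $n$, $i$, and $u\in\mathcal U_i$,

$$
\sigma_i\ell_{n,u}\ge\sigma_i\ell_u(W)+\varepsilon+\sum_{t<n}\frac{\sigma_iD_{t,i}}{|\mathcal U_i|\,J_tN_{t,u}} .
$$

If all these sums are nonnegative at time $n$, then $\sigma_id_{n,i}\ge\varepsilon'$ for all $i$, where $\varepsilon'>0$ depends only on $\varepsilon$ and $W$. In that case $\sigma_iD_{n,i}=\prod_{j\ne i}\sigma_jd_{n,j}\ge(\varepsilon')^{k-1}$. By induction, this bound holds at all times.

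Since $N_{t,u}\le N_{0,u}+t$, every $\sigma_i\ell_{n,u}$ tends to infinity. Hence $\pi_n$ converges to a signaling system, and $\mathbf P_{W'}(G)\ge1/2$. Property 2(ii) completes the proof. ∎

Lemma 2 uses this result to show that, if learning fails, no color falls out of use.

**Lemma 2.** *Almost surely on the complement of $G$, the vector $V_n/n$ converges to a vector $z^*$ with positive entries, and $D_i(z^*)=0$ for every $i$.*

*Proof.* By Lévy's zero–one law, $\mathbf P_{V_n}(G)\to0$ almost surely outside $G$. So the hypothesis of Lemma 1 fails at $V=V_n$ for all large $n$.

Taking $W=V_n$ shows that $\prod_id_{n,i}<0$ for all large $n$. Moreover, no $d_i$ changes sign between times $n$ and $n+1$. If one did, we could form an admissible $W$ from $V_n$ by replacing agent $i$'s weights with their values at time $n+1$.

Let $\sigma_i$ be the eventual sign of $d_{n,i}$. Then $\sigma_iD_{n,i}<0$ for large $n$. By (3), each $\sigma_i\ell_{n,u}$ converges in $[-\infty,\infty)$.

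Suppose that agent $i$ has two urns, $u$ and $u'$. The inequality $\sigma_id_i>0$ is equivalent to $\sigma_i(\ell_u+\ell_{u'})>0$, so both limits are finite. The series in (3) therefore converges. Since $J_tN_{t,u}\le t$, we obtain

$$
\sum_t|D_{t,i}|/t<\infty .
\tag{4}
$$

Now consider agent 2 of the side-information game. For at least one value of $y$, its two urns satisfy $\sigma_2(\ell_u+\ell_{u'})>0$ infinitely often. Their limits are finite, and (4) follows again. Agent 1's probabilities are bounded away from zero, so each urn of agent 2 occurs in the next play with probability bounded away from zero. Thus $\liminf_tN_{t,u}/t>0$ for all four urns. By (3) and (4), all four limits are finite.

In both networks, then, $\pi_n$ has a limit with positive entries, and (4) forces $D_i=0$ there. Let $\nu^*$ be the limit of $\nu_{V_n}$. The law of large numbers for martingales gives $V_n/n\to z^*:=\sum_\gamma\nu^*(\gamma)\mathbf 1_\gamma$, which has positive entries. ∎

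### 5.2. The Signaling Theorem for Chains

For the chain, we exclude the limits in Lemma 2 by counting. For the side-information game, we use the *mean field* $\Psi(z):=\sum_\gamma\nu_z(\gamma)\mathbf 1_\gamma-z$, which is smooth on $(0,\infty)^{\mathcal E}$. The next lemma is proved in Section B of the supplementary material.

**Lemma 3.** *Suppose that $z^*$ has positive entries and that the Jacobian $\Psi'(z^*)$ has a positive real eigenvalue. Then there is an open ball $\mathcal B$ around $z^*$ such that $\Pr(V_n/n\in\mathcal B\text{ for all large }n)=0$.*

**Theorem 1.** *For every $k\ge2$, the chain of $k$ agents learns to signal. So does the side-information game.*

*Proof.* First consider the chain. Let $A_i$ be the number of recorded plays with $x_i=1$, so that $A_k=A_0$. Let $B_i$ be the number with $x_{i-1}=x_i=1$. The $2k$ integers $A_1,\dots,A_k,B_1,\dots,B_k\in[0,n]$ determine $V_n$, and

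$$
d_i=\frac{nB_i-A_{i-1}A_i}{A_{i-1}(n-A_{i-1})}.
$$

Once the other integers are fixed, the condition $|d_i|\le\eta$ leaves at most $\eta n+1$ values of $B_i$. If every weight is at least $\delta n$, each of the $2k$ urns contributes a factor of at most $2/(\delta n)$ to $q$. Property 3 therefore gives

$$
\Pr\Big(\min_eV_{n,e}\ge\delta n,\ \min_i|d_{n,i}|\le\eta\Big)
\le c\,k\,(n+1)^{2k-1}(\eta n+1)\Big(\frac2{\delta n}\Big)^{2k}.
$$

By Lemma 2 and Fatou's lemma, the probability that $G$ fails with $\min_ez^*_e>\delta$ is at most $ck\eta(2/\delta)^{2k}$. Letting $\eta\to0$ and then $\delta\to0$ proves the claim.

Next consider the side-information game. Any limit in Lemma 2 belongs to

$$
\mathcal Z:=\{z\in(0,\infty)^{\mathcal E}:\Psi(z)=0,\ d_1(z)=d_2(z)=0\}.
$$

Since $\Psi_e=\pi_eg_e-z_e$, we have $\nabla\ell_u\cdot\Psi=D_i/(|\mathcal U_i|JN_u)$ for $u\in\mathcal U_i$. Hence there are smooth positive functions $\kappa_1$ and $\kappa_2$ with

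$$
\nabla d_1\cdot\Psi=\kappa_1d_2,\qquad \nabla d_2\cdot\Psi=\kappa_2d_1 .
$$

Differentiating at $z\in\mathcal Z$, with gradients written as rows, gives $\nabla d_1\,\Psi'=\kappa_1\nabla d_2$ and $\nabla d_2\,\Psi'=\kappa_2\nabla d_1$. The two gradients are nonzero and have disjoint supports. Thus $\sqrt{\kappa_2}\,\nabla d_1+\sqrt{\kappa_1}\,\nabla d_2$ is a left eigenvector with eigenvalue $\sqrt{\kappa_1\kappa_2}>0$.

Lemma 3 applies at every point of $\mathcal Z$, and countably many of the resulting balls cover $\mathcal Z$. Convergence to a point of $\mathcal Z$ therefore has probability zero. ∎

## 6. Networks with Two Senders

A play is now a pair $(x,m)$, so $|\Gamma|=16$, and the receiver's weights are the counts $C_n(x,m)$. Let $V^i_n(a,b)$ be sender $i$'s weight on signal $b$ for observation $a$, and let $P^i_n(b|a)$ be the corresponding probability. Let $\alpha^i_n$, $w^i_n$, and $w_n$ be the marginal distributions of $x_i$, $m_i$, and $m$ under $\mu_n$. A star denotes the limit given by Property 4.

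Applied to the receiver's urns, Property 1 states that

$$
\log C_n(\gamma)-\sum_{t<n}\rho_t(\gamma)\quad\text{converges,}
\tag{5}
$$

where

$$
\rho_t(x,m):=\tau_t\,\frac{P^1_t(m_1|x_1)\,P^2_t(m_2|x_2)}{w_t(m)},\qquad \tau_t:=\frac1{4tJ_t}.
$$

Since $C_n(\gamma)\le n$, the partial sums of $\rho_t(\gamma)$ are at most $\log n+O(1)$. Summing over dyadic blocks gives

$$
\sum_tt^{-\varepsilon}\rho_t(\gamma)<\infty\qquad\text{for all }\varepsilon>0 .
\tag{6}
$$

For $\gamma=(x,m)$, let $\tilde\gamma$ be the play obtained by flipping $x_1$. Both plays use the same urn of the receiver, so

$$
\frac{\rho_t(\gamma)}{\rho_t(\tilde\gamma)}=\frac{P^1_t(m_1|x_1)}{P^1_t(m_1|1-x_1)} .
\tag{7}
$$

Call sender $i$ *informative* if $x_i$ and $m_i$ are dependent under $\mu^*$.

### 6.1. One Informative Sender Is Enough

Lemma 4 shows that an informative sender becomes perfect, after which the other two agents are effectively playing the side-information game.

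**Lemma 4.** *Almost surely, if some sender is informative, then $G$ occurs.*

*Proof.* By symmetry, suppose that sender 1 is informative. Both values of $x_1$ have positive limiting frequency, so $P^1_n$ converges. After renaming the signals if necessary, its limit satisfies $P^1(b|b)>P^1(b|1-b)$ for both values of $b$.

Let $\gamma$ be any play with $m_1\ne x_1$. The ratio in (7) is eventually at most $1-\varepsilon$ for some $\varepsilon\in(0,1)$, so (5) gives $C_n(\gamma)=O(n^{1-\varepsilon})$. Hence $P^1_n(b|1-b)=O(n^{-\varepsilon})$, and the ratio in (7) is in fact $O(t^{-\varepsilon})$. By (5) and (6), $C_n(\gamma)$ is bounded. All but finitely many plays therefore lie in $\Gamma':=\{(x,m):m_1=x_1\}$.

There are countably many finite histories. It remains to show, for each fixed $V$, that

$$
\mathbf P_V(\text{all plays lie in }\Gamma'\text{ and }G\text{ fails})=0 .
$$

Let $\mathbf P'$ be the law obtained by conditioning each successive play to lie in $\Gamma'$. Every finite sequence in $\Gamma'$ is at least as likely under $\mathbf P'$ as under $\mathbf P_V$. So it suffices to prove that $\mathbf P'(G)=1$.

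Identify $\Gamma'$ with the plays of the side-information game, taking $x_1=m_1$ as the side bit, $x_2$ as the state, and $m_2$ as the signal. Under $\mathbf P'$, the probability of the next play $\gamma$ is proportional to a product of three urn fractions.

The fractions of sender 2 and the receiver agree with those of the side-information game, up to additive constants in their numerators and denominators. In sender 1's fraction, the numerator and denominator both increase exactly on the plays with the given value of $x_1$. Up to normalization, the two transition laws thus differ by five factors of the form

$$
\frac{a+\#_n(S)}{a'+\#_n(S)},\qquad\text{with }\gamma\in S\text{ and constants }a,a'>0 .
$$

By Property 2(i), the two laws have the same null sets. A signaling system of the side-information game, together with $m_1=x_1$, is a signaling system for two senders. Theorem 1 now gives $\mathbf P'(G)=1$. ∎

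### 6.2. Uninformative Senders Keep All Their Signals

If neither sender is informative, some limiting frequencies might be zero. Lemma 5 shows that no sender weight can become polynomially rare, which is all that Property 3 requires.

**Lemma 5.** *Almost surely, if neither sender is informative, then $V^i_n(a,b)=n^{1-o(1)}$ for all $i$, $a$, and $b$.*

*Proof.* In terms of entropy $H$ and mutual information $I$, equation (2) reads

$$
F(\mu)+\log4=H(m)-H(m_1|x_1)-H(m_2|x_2)\le I(x_1;m_1)+I(x_2;m_2).
$$

Thus $F(\mu^*)\le-\log4$. Since $1/(4J)\ge1-\log(4J)$, Property 4 gives

$$
\sum_{t<n}\tau_t\ge(1-o(1))\log n .
$$

We first derive a comparison principle. Suppose that $\beta_t$ are distributions on $\Gamma$ that converge to $\beta^*$ and satisfy $\sum_\gamma\beta_t(\gamma)\rho_t(\gamma)\ge\tau_t$. For each $\eta>0$, (5) yields

$$
\sum_\gamma(\beta^*(\gamma)+\eta)\log C_n(\gamma)\ge(1-o(1))\log n .
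$$

Each logarithm on the left is at most $\log n$. Letting $\eta\to0$, we conclude that $C_n(\gamma)=n^{1-o(1)}$ whenever $\beta^*(\gamma)>0$.

We apply the principle twice. First, fix $x$ and let $\beta_t$ draw $m$ from $w_t$. Then $\sum\beta_t\rho_t=\tau_t$. Since $x$ is arbitrary, this proves the lemma whenever $w^{i*}(b)>0$.

Second, fix $m_1=b$, and let $\beta_t$ draw $x_1$, $x_2$, and $m_2$ independently from $\alpha^1_t$, $\alpha^2_t$, and $w^2_t$. Notice that $\sum_a\alpha^i_t(a)P^i_t(\cdot|a)=w^i_t$. The Cauchy–Schwarz inequality therefore gives

$$
\sum\beta_t\rho_t=\tau_t\,w^1_t(b)\sum_{m_2}\frac{w^2_t(m_2)^2}{w_t(b,m_2)}\ge\tau_t .
$$

Together with the symmetric choice for sender 2, this proves the lemma whenever $\alpha^{i*}(a)>0$.

In the remaining case we may assume that $i=a=b=1$ and $\alpha^{1*}(1)=w^{1*}(1)=0$. The weights $V^1_t(1,0)$ and $V^1_t(0,1)$ are covered above, so

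$$
R_t:=\frac{P^1_t(1|1)}{P^1_t(1|0)}\le\frac{t\,V^1_t(1,1)}{V^1_t(1,0)\,V^1_t(0,1)}=V^1_t(1,1)\,t^{-1+o(1)} .
$$

Suppose, for a contradiction, that $V^1_n(1,1)\le n^{1-3\eta}$ for some $\eta\in(0,1/3)$ and infinitely many $n$. Take a large such $n$. We claim that $V^1_t(1,1)\le t^{1-2\eta}$ for all $t\ge n$.

If not, let $n'$ be the first violation. Then $R_t\le t^{-\eta}$ for $n\le t<n'$. For each of the four plays $\gamma$ with $x_1=m_1=1$, equations (5)–(7) give

$$
\log\frac{C_{n'}(\gamma)}{C_n(\gamma)}\le\sum_{t\ge n}t^{-\eta}\rho_t(\tilde\gamma)+o(1)\le\log2 ,
$$

where $o(1)$ tends to zero as $n\to\infty$, uniformly in $n'$. Hence $V^1_{n'}(1,1)\le2n^{1-3\eta}\le(n')^{1-2\eta}$. So $n'$ is not a violation, and the claim holds.

It follows that $R_t<1$ for all large $t$, or equivalently that $P^1_t(0|1)>P^1_t(0|0)$. Take a play $\gamma$ with $\mu^*(\gamma)>0$. It must have $x_1=m_1=0$. By (7), $\rho_t(\tilde\gamma)\ge\rho_t(\gamma)$ eventually. By (5), $C_n(\tilde\gamma)/C_n(\gamma)$ is then bounded away from zero. Thus $\mu^*(\tilde\gamma)>0$, which contradicts $\alpha^{1*}(1)=0$. ∎

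### 6.3. The Signaling Theorem for Two Senders

**Theorem 2.** *The network with two senders learns to signal.*

*Proof.* By Lemmas 4 and 5, almost surely either $G$ occurs or all eight sender weights are at least $n^{7/8}$ for all large $n$.

Consider a table $C$ of positive counts, with total $n$, whose sender weights are all at least $n^{7/8}$. Each of the four sender urns contributes at most $2n^{-7/8}$ to $q$. The receiver's four urns together contribute at most $n^4/\prod_\gamma C(\gamma)$. Hence

$$
q\le\frac{16\sqrt n}{\prod_\gamma C(\gamma)} .
$$

Every table has an entry of size at least $n/16$, and this entry is determined by the other fifteen. Therefore

$$
\sum_C\frac1{\prod_\gamma C(\gamma)}\le16\cdot\frac{16}n\,(1+\log n)^{15}.
$$

By Property 3, the probability that all sender weights are at least $n^{7/8}$ at time $n$ is $O(n^{-1/2}\log^{15}n)$. By Fatou's lemma, the probability that this holds for all large $n$ is zero. ∎

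## 7. Case Study: Two Receivers

The learning process depends only on which colors are drawn together in each play and on the numbers $p_\gamma$. It does not depend on the order of the draws. This lets us reduce the last network to the previous one.

**Corollary 1.** *The network with two receivers learns to signal.*

*Proof.* Write $\pi^S$ for the sender's probabilities and $\pi^1,\pi^2$ for those of the receivers. The plays are again the sixteen pairs $(x,m)$, and

$$
\nu(x,m)\propto\pi^S(m|x)\,\pi^1(x_1|m_1)\,\pi^2(x_2|m_2).
$$

Exchange the names $x$ and $m$. The two receivers become two senders, the sender becomes a receiver, and (1) becomes the transition law of the two-sender network. The exchange maps signaling systems to signaling systems, so Theorem 2 applies. ∎

## 8. Conclusion

We have shown that Roth–Erev reinforcement almost surely produces perfect communication in each of the three networks described by Argiento et al. (2009), and in chains of every length. Viewing urns as coagents supplied the two main tools: a gradient formula that controls rarely used urns, and a bound on point probabilities that excludes degenerate limits.

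Our theorems assume equiprobable states, and they do not give a rate of learning. Natural next cases are networks with three or more senders, and agents that split a single choice across several urns.

---

# Supplementary Material

## A. Complete Proofs for Section 4

### A.1. Proof of Property 1

By (1), the conditional probability that $e\in\gamma_{t+1}$ is $V_{t,e}\,g_{t,e}/N_{t,u}$. The conditional mean of $V_{t+1,e}$ is therefore at most $V_{t,e}\exp(g_{t,e}/N_{t,u})$. So $\exp(\xi_{n,e})$ is a nonnegative supermartingale that starts at $1$, and the maximal inequality gives the first tail bound.

Write $v:=V_{0,e}$ and $\Lambda:=\sum_{j\ge0}(v+j)^{-2}$. We have $\xi_{n,e}=M_n-T_n$, where

$$
M_n:=\sum_{t<n}\Big(\frac{\mathbf 1\{e\in\gamma_{t+1}\}}{V_{t,e}}-\frac{g_{t,e}}{N_{t,u}}\Big),\qquad
T_n:=\sum_{0\le j<V_{n,e}-v}\Big(\frac1{v+j}-\log\Big(1+\frac1{v+j}\Big)\Big).
$$

The sequence $T_n$ is nondecreasing and lies in $[0,\Lambda/2]$. The sequence $M_n$ is a martingale with

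$$
\mathbf E M_n^2\le\mathbf E\sum_t\frac{\mathbf 1\{e\in\gamma_{t+1}\}}{V_{t,e}^2}\le\Lambda .
$$

Both therefore converge almost surely. If $v\ge1$, then $\Lambda\le2/v$, and Doob's inequality gives $\mathbf E\sup_n\xi_{n,e}^2\le(\sqrt8+1)^2/v\le15/v$. The second tail bound follows. ∎

### A.2. Proof of Property 2

*(i)* We have $|f_n|\le Kr$. With expectations taken under $\nu_n$,

$$
\begin{aligned}
\mathrm{KL}(\nu_n\|\nu'_n)&=\log\mathbf E\exp(f_n)-\mathbf Ef_n
\le\mathbf E[\exp(f_n)-1-f_n]\\
&\le \exp(Kr)\,K^2r\sum_j\nu_n(S_j)\frac{v_j}{(v_j+\#_n(S_j))^2}.
\end{aligned}
$$

Sum over $n$ and take the expectation under $\mathbf P$. We may then replace $\nu_n(S_j)$ by $\mathbf 1\{\gamma_{n+1}\in S_j\}$. Each $j$ contributes at most $\sum_{l\ge0}v_j/(v_j+l)^2\le2$. By the chain rule,

$$
\mathrm{KL}(\mathbf P\|\mathbf P')\le c:=2K^2r^2\exp(Kr).
$$

For any event $E$, the data processing inequality now gives $\mathbf P(E)\log(1/\mathbf P'(E))\le c+\log2$. We may take $\delta:=\exp(-(c+\log2)/\varepsilon)$. The hypothesis is symmetric in the two laws, so the reverse implication also holds.

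*(ii)* Let the sets $S_j$ be the sets of plays that draw a given color, together with the sets of plays that draw a given urn. By (1), we may take $f_n(\gamma)$ to be a sum, over the sets $S_j$ containing $\gamma$, of terms

$$
\pm\log\frac{a'+\#_n(S_j)}{a+\#_n(S_j)} .
$$

Here $a\le a'$ are the two initial weights of the color, or the two initial totals of the urn. In either case $a\ge1/K$ and $\sqrt{a'}-\sqrt a\le K\sqrt{|\mathcal E|}$. With $v_j:=\max(a,1)$, the term has absolute value at most

$$
\frac{a'-a}{a+\#_n(S_j)}\le K'\frac{\sqrt{v_j}}{v_j+\#_n(S_j)},
$$

where $K'$ depends only on $K$ and $|\mathcal E|$. Part (i) applies. ∎

### A.3. Proof of Property 4

We use the following published result.

**Kurdyka's inequality** (Kurdyka, 1998, Theorem 1). *Let $f$ be a positive differentiable function on a bounded open subset of a Euclidean space, definable in an o-minimal structure. Then there are $c,r_0>0$ and a positive, strictly increasing, definable $C^1$ function $\psi$ on $(0,\infty)$ such that $|\nabla(\psi\circ f)|\ge c$ wherever $f<r_0$.*

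The real field with exponentiation is o-minimal (Wilkie, 1996). So the theorem applies to functions built from real constants, arithmetic operations, and logarithms. Near zero, $\psi'$ is integrable, and it is monotone by o-minimality. If it is nondecreasing there, we can bound it by a constant. After decreasing $r_0$, we thus obtain a nonincreasing integrable function $\omega$ on $(0,r_0)$ with $\omega(f)\,|\nabla f|\ge1$ wherever $f<r_0$.

For $\mu$ of full support, set

$$
h_\gamma:=\log\frac{\nu(\gamma)}{\mu(\gamma)},\qquad
s(\mu)^2:=\sum_\gamma(\nu(\gamma)-\mu(\gamma))h_\gamma=\mathrm{KL}(\mu\|\nu)+\mathrm{KL}(\nu\|\mu).
$$

Direct differentiation gives $\partial F/\partial\mu(\gamma)=h_\gamma+\log J-1$. Along the simplex, the gradient of $F$ is therefore $h$.

We have $\pi_e\ge\mu(\gamma)$ for $e\in\gamma$, so $p_\gamma\mu(\gamma)^{|\mathcal U|}\le\nu(\gamma)\le1$. Also, $a(\exp(a)-1)\ge a^2/(1+|a|)$ for all real $a$. These facts give

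$$
|h_\gamma|\le c\Big(1+\log\frac1{\mu(\gamma)}\Big),\qquad
s^2\ge\frac{\mu(\gamma)h_\gamma^2}{1+|h_\gamma|}.
\tag{8}
$$

**The increase of $F$.** We have $\mu_{t+1}-\mu_t=(\delta_{\gamma_{t+1}}-\mu_t)/(t+1)$, where $\delta_\gamma$ is the point mass at $\gamma$. Taylor's formula gives

$$
F(\mu_{t+1})-F(\mu_t)=\frac{s_t^2}{t+1}+\zeta_{t+1}+\epsilon_{t+1}.
$$

Here $\zeta_{t+1}$ is a martingale difference and $\epsilon_{t+1}$ is the second-order remainder. By (8) and $\mu_t(\gamma)\ge1/t$, we have $|\zeta_{t+1}|=O(\log t/t)$ with a deterministic constant. Hence $\sum_tt^{1/3}\zeta_t$ converges almost surely. Summation by parts gives $\sum_{t>n}\zeta_t=O(n^{-1/3})$.

Each nonlinear term of $F$ has the form $\pm\phi(\mu(S))$ for some nonempty $S\subseteq\Gamma$. Since $\phi''(a)=1/a$ and $\mu_{t+1}(S)\ge\mu_t(S)/2$, its contribution to $|\epsilon_{t+1}|$ is at most

$$
\frac{(\mu_{t+1}(S)-\mu_t(S))^2}{\mu_t(S)}\le\frac{\mathbf 1\{\gamma_{t+1}\in S\}}{t\,C_t(S)}+\frac1{t^2}.
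$$

For $t\ge n$ we have $t\ge\sqrt{nC_t(S)}$. These bounds therefore sum over $t\ge n$ to at most $n^{-1/2}\sum_jj^{-3/2}+O(1/n)$.

Since $F$ is bounded, it follows that $\sum_ts_t^2/(t+1)<\infty$, that $F(\mu_n)$ has a limit $F^*$, and that

$$
F^*-F(\mu_n)=\sum_{t\ge n}\frac{s_t^2}{t+1}+O(n^{-1/3}).
\tag{9}
$$

By (2), $0\le\log J_t-F(\mu_t)\le s_t^2$. Thus $\sum_{t<n}(\log J_t)/t=(F^*+o(1))\log n$. It remains to show that $\mu_n$ converges, since continuity then gives $F^*=F(\mu^*)$.

**A lower bound on $s$.** Fix a sample path, so that $F^*$ is a constant. For $y\in(0,2)^\Gamma$, let $\mu^y(\gamma):=y_\gamma^4/\sum_{\gamma'}y_{\gamma'}^4$ and $f(y):=F^*-F(\mu^y)$. At the point $y_\gamma=\mu(\gamma)^{1/4}$,

$$
\Big|\frac{\partial f}{\partial y_\gamma}\Big|=4\mu(\gamma)^{3/4}\Big|h_\gamma-\sum_{\gamma'}\mu(\gamma')h_{\gamma'}\Big| .
$$

By (8), $\mu(\gamma)^{3/2}h_\gamma^2\le\mu(\gamma)^{1/2}(1+|h_\gamma|)\,s^2$, which is at most a constant times $s^2$. So $|\nabla f|$ is at most a constant times $s(\mu)$ at this point. Apply Kurdyka's inequality on the set $\{f>0\}$ and absorb the constant into $\omega$. This gives

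$$
\omega\big(F^*-F(\mu)\big)\,s(\mu)\ge1\qquad\text{whenever }0<F^*-F(\mu)<r_0 .
\tag{10}
$$

**Finite length.** Let $\bar s_t^{\,2}:=s_t^2+t^{-1/3}$ and $r_n:=\sum_{t\ge n}\bar s_t^{\,2}/(t+1)$. Then $r_n$ decreases to zero. By (9), there is a constant $c$ such that, for every large $n$, either $F^*-F(\mu_n)\ge r_n/2$ or $r_n\le cn^{-1/3}\le c\bar s_n^{\,2}$.

Using (10) in the first case, we obtain $1/\bar s_n\le\omega(r_n/2)+\sqrt{c/r_n}$ in both cases. Therefore

$$
\frac{\bar s_n}{n+1}=\frac{r_n-r_{n+1}}{\bar s_n}\le\int_{r_{n+1}}^{r_n}\Big(\omega(r/2)+\sqrt{c/r}\Big)\,dr ,
$$

and so $\sum_ns_n/(n+1)<\infty$.

Pinsker's inequality gives $\|\nu_{V_n}-\mu_n\|_1\le s_n$. The conditional means of the increments of $\mu_n$ are thus absolutely summable. The remaining martingale has increments of size $O(1/n)$ and converges almost surely. Hence $\mu_n$ converges. ∎

## B. Signaling Chains: Supplementary Proofs

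*Proof of Lemma 3.* We compare two copies of the process whose starting points differ in an unstable direction.

**A linear estimate.** Let $L:=\Psi'(z^*)$, and let $v$ be a real unit eigenvector with eigenvalue $\lambda>0$. Choose $\beta\in(0,\lambda)$ that is not the real part of any eigenvalue. Let $\Pi^+$ and $\Pi^-$ be the spectral projections for the eigenvalues with real part above and below $\beta$, respectively.

For large $t\ge s$, define $\Phi(t,s):=\prod_{j=s+1}^t(I+L/j)$ and $\Phi(s,t):=\Phi(t,s)^{-1}$. All factors commute, and $I+L/j=\exp(L/j+O(j^{-2}))$. So $\Phi(t,s)$ equals $(t/s)^L$ times a uniformly bounded matrix. For some $c,\varepsilon>0$, it follows that

$$
\|\Phi(t,s)\Pi^-\|\le c(t/s)^{\beta-\varepsilon}\ \ (t\ge s),\qquad
\|\Phi(t,s)\Pi^+\|\le c(t/s)^{\beta+\varepsilon}\ \ (t\le s).
$$

Suppose that bounded sequences $(Y_t)_{t\ge n}$ and $(b_t)_{t\ge n}$ satisfy $\Pi^-Y_n=0$ and

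$$
Y_{t+1}=Y_t+\frac{LY_t+b_t}{t+1}.
\tag{11}
$$

Solving forward for $\Pi^-Y$ and backward for $\Pi^+Y$ gives

$$
Y_t=\sum_{n\le s<t}\frac{\Phi(t,s+1)\Pi^-b_s}{s+1}-\sum_{s\ge t}\frac{\Phi(t,s+1)\Pi^+b_s}{s+1}.
$$

In the norm $\|Y\|_\beta:=\sup_{t\ge n}(t/n)^{-\beta}|Y_t|$, we obtain

$$
\|Y\|_\beta\le c_1\|b\|_\beta ,
\tag{12}
$$

where $c_1$ does not depend on $n$.

**Two copies.** Choose a ball $\mathcal B'$ of radius $2r$ around $z^*$, with closure inside $(0,\infty)^{\mathcal E}$, on which $\|\Psi'-L\|\le1/(2c_1)$. Let $\mathcal B$ be the concentric open ball of radius $r$. Let $E(V,n)$ be the event, defined on sequences of plays, that

$$
\frac{V+\mathbf 1_{\gamma_1}+\dots+\mathbf 1_{\gamma_j}}{n+j}\in\mathcal B\qquad\text{for all }j\ge0 .
$$

Suppose that the lemma fails for $\mathcal B$. By Lévy's zero–one law, there are pairs $(V,n)$ with $n$ arbitrarily large and $\mathbf P_V(E(V,n))$ arbitrarily close to $1$.

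Fix $K$ and let $V':=V+K\sqrt n\,v$. The entries of $V$ are of order $n$. For large $n$, the vectors $V$ and $V'$ are therefore $K'$-close, with $K'$ independent of $n$. Apply Property 2(ii) to the complement of $E(V,n)$. We can then choose the pair so that $K/\sqrt n<r$ and $E(V,n)$ has probability at least $0.9$ under both $\mathbf P_V$ and $\mathbf P_{V'}$.

Run two independent copies from $V$ and $V'$, starting at time $n$. Let $Z_t$ and $Z'_t$ be their weights divided by $t$. With probability at least $0.8$, both remain in $\mathcal B'$ forever.

Each increment $Z_{t+1}-Z_t$ equals $\Psi(Z_t)/(t+1)$ plus a martingale difference of norm at most $\sqrt{|\mathcal E|}/(t+1)$, and likewise for $Z'$. Let $M_t$ be the martingale part of $Z'_t-Z_t$, with $M_n=0$. By Doob's inequality, $\sup_t|M_t|\le c_2/\sqrt n$ with probability at least $0.9$, where $c_2$ depends only on $|\mathcal E|$.

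Take an outcome on which all these events hold, and set $Y_t:=Z'_t-Z_t-M_t$. This sequence is bounded and starts at $Y_n=Kv/\sqrt n$, so $\Pi^-Y_n=0$. It satisfies (11) with

$$
b_t=\Psi(Z'_t)-\Psi(Z_t)-LY_t,\qquad |b_t|\le\frac{|Y_t|}{2c_1}+\frac{c_3}{\sqrt n},
$$

where $c_3:=c_2\big(\|L\|+1/(2c_1)\big)$. By (12),

$$
\frac K{\sqrt n}\le\|Y\|_\beta\le\frac{2c_1c_3}{\sqrt n}.
$$

Neither $c_1$ nor $c_3$ depends on $K$. Choosing $K>2c_1c_3$ gives a contradiction. ∎
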